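# The minimum toll booth problem with one OD-pair: hardness of telling few tolls from almost all

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the problem of inducing a system optimal traffic flow with the fewest toll booths. Bai, Hearn and Lawphongpanich showed that the problem is NP-hard with one origin-destination pair. We prove that, for every fixed integer $t\ge2$, it is NP-hard to distinguish networks with $m$ arcs in which $m/t$ booths suffice from those that need at least $(1-2^{-t})m$ booths. Unless NP has quasi-polynomial time algorithms, the two cases remain indistinguishable in polynomial time for $t=(\log m)^c$, where $c>0$ is an absolute constant. Both results hold for one origin-destination pair, affine travel times, routes of at most five arcs, and a system optimal flow that uses every arc.

**Keywords** Congestion pricing · Minimum toll booth problem · Hardness of approximation

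## 1 Introduction

Travelers who choose their own routes generally produce more total delay than is necessary. The classical remedy is marginal social cost pricing (MSCP), which charges each traveler for the delay imposed on others (Pigou [18], Beckmann et al. [6]). It induces the system optimal flow, but it may need a collection facility on every arc. Hearn and Ramana [10] therefore proposed the minimum toll booth problem (MINTB), which asks for tolls that induce the same flow and are positive on as few arcs as possible. The saving can be large. For the Hull network, Bai et al. [3] report a solution with 39 booths where MSCP needs 263.

The complexity of MINTB has been examined in several works. Bai et al. [3, Theorem 1] prove NP-hardness for one origin-destination (OD) pair. Harks et al. [9] prove APX-hardness when the flow to be induced is arbitrary. For the system optimal flow, one OD-pair and affine travel times, Basu et al. [5] show that approximation within a factor of 1.1377 is NP-hard. This is the best explicit bound for MINTB that we know of, and it is the one quoted in the recent paper of Klimm and Matuschke [11]. When every arc is used, Basu et al. prove only NP-hardness, and they leave open whether an approximation scheme exists.

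Stronger results are known for related problems. Under the Unique Games Conjecture, Lee [12] rules out every constant factor for length-bounded cuts, and O'Donnell et al. [14] obtain a gap of $1-\varepsilon$ versus $\varepsilon$ for two-variable equations over the integers. Recent preprints of OpenAI prove that conjecture [15] and show directly that feedback arc set has no constant-factor approximation unless P = NP [17]. Since MINTB is a problem about differences of node potentials, we regard its hardness within every *constant* factor as within easy reach of these works, and we claim little credit for that consequence. These results are stated for fixed constants, however. Moreover, feedback arc set has no gap of the kind proved here, because half of the arcs of any loopless digraph can always be kept.

The purpose of this paper is to prove a gap that covers almost the whole range from $0$ to $m$, the number of arcs, and that widens with the size of the network. Write OPT for the minimum number of booths. For every integer $t\ge2$, Theorem 1 reduces 3SAT formulas of size $N$, in time $N^{\mathrm{poly}(t)}$, to the task of distinguishing

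$$\mathrm{OPT}\le m/t\qquad\text{from}\qquad \mathrm{OPT}\ge(1-2^{-t})\,m .$$

The networks have one OD-pair, and their system optimal flow uses every arc. In particular, the question of Basu et al. has a negative answer unless P = NP. Unless NP has quasi-polynomial time algorithms, one may take $t=(\log m)^c$. Thus, even when all but a $(\log m)^{-c}$ fraction of the MSCP booths can be dispensed with, no polynomial time algorithm can guarantee to dispense with more than a $2^{-(\log m)^c}$ fraction.

The only hardness result that we use is that of Label Cover. The method in Sect. 4 builds on OpenAI's proof for Vertex Cover [16]. From it we take the placement of independent constraints on pairs of positions, the resampling of one position, and the extraction of labels from the gradient of a Lipschitz function. That proof uses one coordinate per label and keeps its parameters constant. We use nearly orthogonal vectors of logarithmic dimension and a Gaussian variance identity, which makes the exponent of the running time polynomial in $t$. Our rotation test is related to the cyclic shift tests of Svensson [20] and Guruswami and Lee [8]. The product in Lemma 1 is in the spirit of the products used for the clique problem [7], with the factors placed at separate numerical scales.

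Section 2 formulates the problem. Section 3 states the main theorem and derives it from a proposition on difference constraints, which is proved in Sect. 4. Section 5 concludes, and the Appendix proves two standard facts about Gaussian vectors.

## 2 Problem formulation

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed network with $m=|\mathcal A|$ arcs and one OD-pair $(o,d)$ with a fixed demand. Arc $a$ has travel time $s_a(v_a)$ when it carries flow $v_a$. A feasible flow $\bar v$ is system optimal if it minimizes $\sum_a s_a(v_a)v_a$. Put $\bar s_a=s_a(\bar v_a)$.

A toll vector $\beta\ge0$ is *valid* if $\bar v$ is a user equilibrium for the costs $s_a(v_a)+\beta_a$. By the optimality conditions in [10] (see also [3, Sect. 2]), this holds if and only if there are node potentials $\rho$ such that $\bar s_a+\beta_a\ge\rho(j)-\rho(i)$ for every arc $a=(i,j)$, with equality whenever $\bar v_a>0$. When every arc is used, the problem therefore reads

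$$\begin{array}{lll}\text{MINTB:}&\min& |\{a\in\mathcal A:\beta_a>0\}|\\ &\text{s.t.}&\beta_a=\rho(j)-\rho(i)-\bar s_a\ge0,\quad\forall\,a=(i,j)\in\mathcal A.\end{array}\tag{1}$$

We call an instance *restricted* if it has the following properties.

- The network is acyclic, has no parallel arcs and has one OD-pair. Every route has at most five arcs.
- Every $s_a$ is affine, with positive rational slope and intercept.
- The system optimal flow, which is unique, is positive on every arc and is supplied with the instance.

On such an instance the MSCP toll $\bar v_as_a'(\bar v_a)$ is positive on all $m$ arcs. Exact methods and heuristics for MINTB, such as those in [3,4], apply to these instances in particular.

## 3 Computational complexity of MINTB

The reduction passes through the following problem.

**Tight Constraint Problem (TCP)** An instance $S=(P,\mathcal C,T)$ consists of a finite set $P$ of points, a set $\mathcal C$ of constraints, and a nonempty list $T$ of members of $\mathcal C$, called *tests*. A constraint is a triple $(p,q,\ell)$ with $p,q\in P$ and rational $\ell\ge0$. A function $f:P\to\mathbb R$ is *feasible* if

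$$f(q)-f(p)\le\ell\qquad\forall\,(p,q,\ell)\in\mathcal C.$$

The *slack* of a constraint is $\ell-f(q)+f(p)$, and the constraint is *tight* if its slack is zero. The value $\mathrm{val}(S)$ is the largest fraction of the tests that a feasible function makes tight.

We view $(p,q,\ell)$ as an arc from $p$ to $q$ of length $\ell$, and we call $S$ *connected* if the resulting digraph is strongly connected. Below, $\mathrm{poly}(\cdot)$ denotes a polynomial with absolute coefficients, and logarithms have base two.

**Theorem 1** *There is an absolute constant $C$ with the following property. Given an integer $t\ge2$ and a 3SAT formula $\Phi$ of size $N\ge2$, one can construct deterministically, in time $N^{t^C}$, a restricted MINTB instance with $m$ arcs such that*

1. *if $\Phi$ is satisfiable, then $\mathrm{OPT}\le m/t$;*
2. *if $\Phi$ is not satisfiable, then $\mathrm{OPT}\ge(1-2^{-t})m$.*

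The proof has three steps. The first is the next proposition, whose proof occupies Sect. 4.

**Proposition 1** *There is an absolute constant $C_0\ge1$ with the following property. Given an integer $M\ge2$ and a 3SAT formula $\Phi$ of size $N\ge2$, one can construct deterministically, in time $N^{\mathrm{poly}(M)}$, a TCP instance $S$ that contains the constraint $(p,q,1)$ for all $p,q\in P$ and satisfies the following.*

1. *If $\Phi$ is satisfiable, then $\mathrm{val}(S)\ge1-C_0/M$.*
2. *If $\Phi$ is not satisfiable, then under every feasible function at most half of the tests have slack at most $1/(2M^3)$.*

The second step lowers the fraction one half to an exponentially small one.

**Lemma 1** *Let $S$ be a TCP instance that contains $(p,q,1)$ for all $p,q\in P$. Let $\tau\in(0,1]$ be rational and let $r\ge1$ be an integer. In time $(\text{input size})^{O(r)}$ one can construct a connected instance $S^r$ with*

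$$\mathrm{val}(S^r)\ge1-r\,(1-\mathrm{val}(S)).$$

*Furthermore, if under every feasible function of $S$ at most half of the tests have slack at most $\tau$, then $\mathrm{val}(S^r)\le2^{-r}$.*

*Proof* Put $\mu=\tau/4$. The points of $S^r$ are the tuples in $P^r$. For every $h\le r$, every $(p,q,\ell)\in\mathcal C$ and every choice of the other coordinates, include the constraint

$$F(\dots,q,\dots)-F(\dots,p,\dots)\le\mu^{h-1}\ell,\tag{2}$$

where $p$ and $q$ stand in coordinate $h$. These constraints make $S^r$ connected. For each tuple $(z_1,\dots,z_r)\in T^r$, with $z_h=(p_h,q_h,\ell_h)$, include the test

$$F(q_1,\dots,q_r)-F(p_1,\dots,p_r)\le\sum_{h=1}^r\mu^{h-1}\ell_h.\tag{3}$$

If $f$ is feasible for $S$, then $F(p_1,\dots,p_r)=\sum_h\mu^{h-1}f(p_h)$ is feasible for $S^r$. It makes (3) tight whenever all the $z_h$ are tight under $f$. The union bound gives the first assertion.

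Now let $F$ be any feasible function for $S^r$, and fix $p_0\in P$. For a tuple of tests, define

$$f_h(p)=\mu^{1-h}F(q_1,\dots,q_{h-1},p,p_0,\dots,p_0).$$

By (2), $f_h$ is feasible for $S$. It depends only on $z_1,\dots,z_{h-1}$.

Suppose that (3) is tight. It is the sum of $r$ constraints of the form (2), obtained by changing the coordinates in order. Each of these must be tight, so

$$F(q_1,\dots,q_{h-1},q_h,p_{h+1},\dots,p_r)-F(q_1,\dots,q_{h-1},p_h,p_{h+1},\dots,p_r)=\mu^{h-1}\ell_h .$$

Because $S$ contains all the constraints $(p,q,1)$, replacing the coordinates after $h$ by $p_0$ changes either term by at most $\sum_{l>h}\mu^{l-1}\le2\mu^h$. Hence $z_h$ has slack at most $4\mu=\tau$ under $f_h$, for every $h$.

For a uniformly random tuple of tests, the $h$th of these events has probability at most $1/2$ conditional on $z_1,\dots,z_{h-1}$. All $r$ events therefore occur with probability at most $2^{-r}$. □

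The third step turns a TCP instance into a traffic network. The network is acyclic, although the constraints of TCP contain cycles.

**Lemma 2** *Given a connected TCP instance $S$ and an integer $K\ge1$, one can construct, in time polynomial in $K$ and the size of $S$, a restricted MINTB instance with $m\ge K$ arcs and*

$$\left|\frac{\mathrm{OPT}}m-\bigl(1-\mathrm{val}(S)\bigr)\right|\le\frac1K .$$

*Proof* Let $\mathrm{dist}(p,q)\ge0$ be the shortest path distance in the constraint digraph, and put $J=7K|P|^2$. The nodes lie in six layers, numbered 0 to 5:

$$\{o\},\quad\{z_j^-\},\quad\{p^-\},\quad\{p^+\},\quad\{z_j^+\},\quad\{d\}.$$

Here $p$ ranges over $P$, $z$ over the entries of $T$, and $j$ over $1,\dots,J$. Each arc $a$ receives an offset $g_a\le0$, as follows.

| Arcs | Offset |
|---|---|
| $(z_j^-,z_{j'}^+)$ for $z=(p,q,\ell)\in T$ and all $j,j'$ | $-\ell$ |
| $(z_j^-,p^-)$ and $(q^+,z_j^+)$ for $z=(p,q,\ell)\in T$ and all $j$ | $0$ |
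| $(p^-,q^+)$ for all $p,q\in P$ | $-\mathrm{dist}(p,q)$ |
| from $o$ to every node of layers 1 and 2 | $0$ |
| from every node of layers 3 and 4 to $d$ | $0$ |

Call the $J^2|T|$ arcs in the first row *test arcs*. The number of other arcs is

$$4J|T|+2|P|+|P|^2\le7J|T||P|^2=J^2|T|/K\le m/K.$$

We next choose the travel times. Every arc lies on a route from $o$ to $d$. Choose one such route for each arc, let $\bar v$ be the sum of the $m$ unit flows on these routes, and let the demand be $m$. Then $\bar v_a\ge1$ for all $a$.

Let $h_a\ge1$ be the difference between the layers of the head and the tail of $a$. With $H=1+4\max_a|g_a|$, put

$$\bar s_a=Hh_a+g_a,\qquad \hat s_a=\tfrac32Hh_a,\qquad s_a(v)=(2\bar s_a-\hat s_a)+(\hat s_a-\bar s_a)\frac v{\bar v_a}.$$

Since $\frac34Hh_a<\bar s_a\le Hh_a$, the slope and the intercept are positive. At $\bar v_a$ the travel time is $\bar s_a$ and the marginal cost is $\hat s_a$. Every route thus has marginal cost $15H/2$, and $\bar v$ is system optimal. The optimum is unique by strict convexity, so the instance is restricted.

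Subtract from each potential in (1) $H$ times the layer of its node. The valid tolls are then exactly the nonnegative vectors of the form

$$\beta_a=\rho(j)-\rho(i)-g_a,\qquad a=(i,j).\tag{4}$$

Let $f$ be feasible for $S$. Set $\rho(p^-)=\rho(p^+)=-f(p)$. For $z=(p,q,\ell)$, set $\rho(z_j^-)=-f(p)$ and $\rho(z_j^+)=-f(q)$. Take $\rho(o)$ below and $\rho(d)$ above all these values. The tolls (4) are nonnegative, because $f(q)-f(p)\le\mathrm{dist}(p,q)$. The toll on a test arc is the slack of its test. Hence $\mathrm{OPT}\le(1-\mathrm{val}(S)+1/K)m$.

Conversely, let $\rho$ give nonnegative tolls in (4), and define

$$f(q)=\min_{p\in P}\{-\rho(p^-)+\mathrm{dist}(p,q)\}.$$

The triangle inequality shows that $f$ is feasible. We have $f(p)\le-\rho(p^-)$ by definition. We also have $f(q)\ge-\rho(q^+)$, because the tolls on all arcs $(p^-,q^+)$ are nonnegative. If a test arc $(z_j^-,z_{j'}^+)$ with $z=(p,q,\ell)$ is toll free, then

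$$\ell=\rho(z_j^-)-\rho(z_{j'}^+)\le\rho(p^-)-\rho(q^+)\le f(q)-f(p)\le\ell,$$

so $z$ is tight under $f$. At most a fraction $\mathrm{val}(S)$ of the test arcs are therefore toll free, and $\mathrm{OPT}\ge(1-\mathrm{val}(S)-1/K)m$. □

*Proof of Theorem 1* Apply Proposition 1 with $M=\lceil2C_0t(t+1)\rceil$. Then apply Lemma 1 with $r=t+1$ and $\tau=1/(2M^3)$, and Lemma 2 with $K=2^{t+1}$. The total time is $N^{\mathrm{poly}(t)}$. If $\Phi$ is satisfiable, then

$$\frac{\mathrm{OPT}}m\le\frac{(t+1)C_0}{M}+2^{-t-1}\le\frac1t.$$

Otherwise $\mathrm{OPT}/m\ge1-2^{-t-1}-2^{-t-1}=1-2^{-t}$. □

**Corollary 1** *The following hold for restricted instances.*

1. *For every fixed integer $t\ge2$, it is NP-hard to distinguish $\mathrm{OPT}\le m/t$ from $\mathrm{OPT}\ge(1-2^{-t})m$. In particular, MINTB has no polynomial time constant-factor approximation unless* P = NP.
2. *There is an absolute constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{poly}(\log N)})$, no polynomial time algorithm distinguishes, for all large $m$,*
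$$\mathrm{OPT}\le\frac m{(\log m)^c}\qquad\text{from}\qquad\mathrm{OPT}\ge m-\frac m{2^{(\log m)^c}} .$$
*Under the same assumption, no polynomial time algorithm approximates MINTB within $\frac12(\log m)^c$.*

*Proof* The first part is immediate. For the second, let $N$ be large and take $t=\lceil\log N\rceil$. The reduction runs in quasi-polynomial time, and $t+1\le\log m\le t^{C+1}$. With $c=1/(C+1)$ we have $(\log m)^c\le t$, so the two cases of Theorem 1 imply the two displayed cases. An algorithm with ratio $\frac12(\log m)^c$ would use at most $m/2$ booths in the first case, whereas more than $m/2$ are needed in the second. □

## 4 A Gaussian construction for TCP

This section proves Proposition 1. The points of the instance approximate Gaussian vectors, and a test compares a vector with a slightly rotated copy of it. A satisfiable formula yields a feasible function that increases at the largest permitted rate along almost every rotation. For an unsatisfiable formula, the remaining constraints force every feasible function to have small variance.

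**Label Cover** An instance consists of a bipartite multigraph with a nonempty edge list $E$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The value of the instance is the largest fraction of edges satisfied by one labeling.

We use the following standard consequence of the PCP theorem [1,2] and the parallel repetition theorem [19].

**Theorem 2** ([1,2,19]) *Given $\delta\in(0,1/2]$ and a 3SAT formula of size $N\ge2$, one can construct deterministically, in time $N^{O(\log(1/\delta))}$, a Label Cover instance with $|\Sigma|\le\delta^{-O(1)}$. Its value is $1$ if the formula is satisfiable and at most $\delta$ otherwise.*

### 4.1 The construction

Set

$$\varepsilon=\frac1M,\qquad\sigma=\varepsilon^3,\qquad\gamma=\frac{\sigma^2}{128},\qquad k=\Bigl(\frac{100}{\gamma^2}\Bigr)^2,\qquad\eta=\frac1{4\sqrt k},\qquad\delta=\frac{\gamma^4}{2048}.$$

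Apply Theorem 2 to $\Phi$ with this $\delta$.

*Configurations.* There are $k$ positions. A *configuration* $\omega$ assigns an edge $e_{ij}\in E$ to each pair $i<j$ of positions. Position $i$ receives the left end of $e_{ij}$, and position $j$ receives the right end. We also write $e_{ji}=e_{ij}$. Let $\Omega$ be the set of configurations, with the uniform distribution.

Each position receives $k-1$ vertices, so a *label* for a position is an element of $B=\Sigma^{k-1}$, with one symbol for each other position. Let $\mathcal B(\omega)$ be the set of tuples $(b_1,\dots,b_k)\in B^k$ such that, for all $i<j$, the symbol of $b_i$ for $j$ and the symbol of $b_j$ for $i$ together satisfy $e_{ij}$. Different pairs involve different symbols, so $\mathcal B(\omega)$ is nonempty.

Let $W_i(\omega)$ record the edges on all pairs not containing $i$ and, for each $j\ne i$, the end of $e_{ij}$ received by $j$. Two configurations are *$i$-neighbors* if they have the same $W_i$. In that case, every position other than $i$ receives the same vertices in both.

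*Vectors for the labels.* Put $n=128\gamma^{-2}\lceil\log(2|B|)\rceil$. Choose unit vectors $u_b\in\{\pm n^{-1/2}\}^n$, for $b\in B$, such that

$$|\langle u_b,u_{b'}\rangle|\le\gamma/8\qquad(b\ne b').\tag{5}$$

They can be found one at a time by exhaustive search. Indeed, by Hoeffding's inequality, a random sign vector violates (5) against some earlier vector with probability at most $2|B|e^{-n\gamma^2/128}<1$.

For $v\in\mathbb C^n$, write $\langle v,u_b\rangle=\sum_lv_lu_{b,l}$. We identify $(\mathbb C^n)^k$ with $\mathbb R^{2kn}$, and norms, gradients and standard Gaussian vectors refer to this real space. For $\xi,\xi'\in(\mathbb C^n)^k$, define

$$D_\omega(\xi,\xi')=\frac1{\sqrt k}\max_{(b_1,\dots,b_k)\in\mathcal B(\omega)}\ \sum_{j=1}^k|\langle\xi_j-\xi_j',u_{b_j}\rangle| .$$

This is a pseudometric, and the Cauchy–Schwarz inequality gives $D_\omega(\xi,\xi')\le|\xi-\xi'|$.

*Points.* Put $L=(2kn/\eta^2)^2$. Let $X$ be the list of $2^{2knL}$ vectors obtained by writing each of the $2kn$ real coordinates as a sum of $L$ signs divided by $\sqrt L$. By Lemma 4 in the Appendix, a uniform entry $x$ of $X$ can be coupled with a standard Gaussian vector $\xi^\circ$ so that

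$$\mathbb E|x-\xi^\circ|^2\le2kn/\sqrt L=\eta^2.\tag{6}$$

Let $\zeta=e^{2\pi\mathrm i/M}$. The set of points is $P=\Omega\times X\times\mathbb Z_M$. The *location* of $p=(\omega,x,h)$ is $\xi^p=\zeta^hx$.

*Constraints.* There are four kinds.

- (C1) For all points $p,q$ with the same configuration $\omega$: $f(q)-f(p)\le\ell$, where $\ell$ is a rational number between $D_\omega(\xi^p,\xi^q)$ and $D_\omega(\xi^p,\xi^q)+\eta$.
- (C2) For every $i$, all $i$-neighbors $\omega,\omega'$, and all $x,h$: $f(\omega',x,h)-f(\omega,x,h)\le2/\sqrt k$.
- (C3) For every point $(\omega,x,h)$: $f(\omega,x,h+1)-f(\omega,x,h)\le\sigma$.
- (C4) For all points $p,q$: $f(q)-f(p)\le1$.

The tests are the constraints (C3), one for each point.

The numbers $k$, $\log|B|$, $n$, $L$ and $1/\eta$ are all at most $\mathrm{poly}(M)$. Hence

$$|P|=|E|^{k(k-1)/2}\,2^{2knL}M\le N^{\mathrm{poly}(M)}.$$

The bounds in (C1) are obtained by enumerating $B^k$ and evaluating $D_\omega$ numerically. The whole construction takes time $N^{\mathrm{poly}(M)}$.

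### 4.2 Satisfiable formulas

Let $\mathrm{saw}$ be the continuous function of period one given by

$$\mathrm{saw}(\varphi)=\min\{\varphi,(M-1)(1-\varphi)\},\qquad0\le\varphi\le1.$$

It takes values in $[0,1]$ and is $M$-Lipschitz. Its slope is $1$ on $[0,1-\varepsilon]$ and negative on the rest of the period. For $Z=|Z|e^{2\pi\mathrm i\varphi}$, put

$$\psi(Z)=\varepsilon\min\{|Z|,\varepsilon\}\,\mathrm{saw}(\varphi).$$

Then $0\le\psi\le1$, and

$$\psi(\zeta Z)-\psi(Z)\le\sigma,\quad\text{with equality if }|Z|\ge\varepsilon\text{ and }\varphi\in[0,1-2\varepsilon].\tag{7}$$

The function $\psi$ is 1-Lipschitz. To see this, let $|Z|\le|Z'|$, and let $Z''$ be the radial projection of $Z'$ onto the circle of radius $|Z|$. Both $|Z'-Z''|$ and $|Z-Z''|$ are at most $|Z-Z'|$. Along the radius, $\psi$ changes by at most $\varepsilon|Z'-Z''|$. Along the shorter arc from $Z''$ to $Z$, say of $\Delta\le1/2$ turns, it changes by at most $|Z|\Delta\le|Z-Z''|/4$. Finally, $\varepsilon+1/4\le1$.

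Suppose that a labeling satisfies every edge of the Label Cover instance. Let $b_j(\omega)\in B$ list the labels of the vertices received by position $j$. Then $(b_1(\omega),\dots,b_k(\omega))\in\mathcal B(\omega)$.

Let $\kappa(w)=w/\max\{1,|w|\}$ be the projection of $\mathbb C$ onto the unit disc. It is 1-Lipschitz and commutes with rotations. Define

$$Z_\omega(\xi)=\frac1{\sqrt k}\sum_{j=1}^k\kappa\bigl(\langle\xi_j,u_{b_j(\omega)}\rangle\bigr),\qquad f(\omega,x,h)=\psi\bigl(Z_\omega(\zeta^hx)\bigr).$$

We check that $f$ is feasible. The inequality $|Z_\omega(\xi)-Z_\omega(\xi')|\le D_\omega(\xi,\xi')$ gives (C1). Passing to an $i$-neighbor changes only the $i$th summand of $Z_\omega$, which gives (C2). Since $Z_\omega(\zeta\xi)=\zeta Z_\omega(\xi)$, (7) gives (C3). The range of $\psi$ gives (C4).

It remains to count the tight tests. Fix $\omega$. If $|Z_\omega(x)|\ge\varepsilon$, then by (7) all but at most two of the $M$ values of $h$ give a tight test.

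For the Gaussian vector $\xi^\circ$, the variables $\mathrm{Re}\,\kappa(\langle\xi_j^\circ,u_{b_j(\omega)}\rangle)$ are independent and identically distributed. They are symmetric and bounded by one, and their variance is a positive absolute constant. The Berry–Esseen theorem therefore gives

$$\Pr[\,|Z_\omega(\xi^\circ)|<2\varepsilon\,]=O(\varepsilon+k^{-1/2})=O(\varepsilon).$$

Since $Z_\omega$ is 1-Lipschitz, (6) and Markov's inequality give

$$\Pr[\,|Z_\omega(x)|<\varepsilon\,]\le O(\varepsilon)+\eta^2/\varepsilon^2=O(\varepsilon).$$

The fraction of tests that are not tight is thus at most $C_0/M$ for an absolute constant $C_0$. This proves the first part of Proposition 1.

### 4.3 Unsatisfiable formulas

Suppose that the Label Cover instance has value at most $\delta$, and let $f$ be feasible. For each $\omega$, define the extension (cf. McShane [13])

$$F_\omega(\xi)=\min_p\{f(p)+D_\omega(\xi,\xi^p)\},$$

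where $p$ ranges over the points with configuration $\omega$. This function is 1-Lipschitz in the Euclidean norm. By (C1), $f(p)-\eta\le F_\omega(\xi^p)\le f(p)$ for each such point.

Take $(x,\xi^\circ)$ as in (6) and an independent uniform $h\in\mathbb Z_M$. Then $\zeta^h\xi^\circ$ is a standard Gaussian vector, and for every $\omega$,

$$\bigl\|F_\omega(\zeta^h\xi^\circ)-f(\omega,x,h)\bigr\|_2\le2\eta,\tag{8}$$

where $\|\cdot\|_2$ is the root mean square. Combining (8) with (C2) gives, under Gaussian measure,

$$\|F_\omega-F_{\omega'}\|_2\le\frac2{\sqrt k}+4\eta=\frac3{\sqrt k}\qquad\text{for $i$-neighbors }\omega,\omega'.\tag{9}$$

We also need the form of the gradient. At every $\xi$, the value $F_\omega(\xi)$ is attained by one of the finitely many Lipschitz functions

$$\xi\mapsto f(p)+\frac1{\sqrt k}\sum_j|\langle\xi_j-\xi_j^p,u_{b_j}\rangle|,\qquad(b_1,\dots,b_k)\in\mathcal B(\omega).$$

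Two Lipschitz functions have the same gradient almost everywhere on the set where they coincide. Select at each $\xi$ the first function, in a fixed order, that equals $F_\omega(\xi)$. This yields measurable functions $b_j=b_j(\omega,\xi)$ and $w_j=w_j(\omega,\xi)\in\mathbb C$ such that, almost everywhere,

$$\nabla F_\omega(\xi)=\frac1{\sqrt k}(w_1u_{b_1},\dots,w_ku_{b_k}),\qquad|w_j|=1,\qquad(b_1,\dots,b_k)\in\mathcal B(\omega).\tag{10}$$

**Lemma 3** *Under Gaussian measure, $\mathbb E_\omega\mathrm{Var}\,F_\omega<\gamma$.*

*Proof* Assume that $\mathbb E_\omega\mathrm{Var}\,F_\omega\ge\gamma$. We construct a labeling that satisfies more than a $\delta$ fraction of the edges.

Independently draw a uniform $\omega$, a uniform $\theta\in(0,1)$, and standard Gaussian vectors $G$ and $G'$. Put $\xi=\sqrt\theta\,G+\sqrt{1-\theta}\,G'$ and $R=(\theta,G)$. Let $b_j$ and $w_j$ be as in (10) at $(\omega,\xi)$, and define

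$$V_j=\mathbb E[w_ju_{b_j}\mid\omega,R],\qquad V_j^i=\mathbb E[V_j\mid W_i(\omega),R].$$

Thus $V(\omega,R)=(V_1,\dots,V_k)=\sqrt k\,\mathbb E_{G'}\nabla F_\omega(\xi)$. Lemma 5 in the Appendix gives

$$\sum_j\mathbb E|V_j|^2=k\,\mathbb E_\omega\mathrm{Var}\,F_\omega\ge\gamma k.\tag{11}$$

Fix $i$, and let $\omega'$ be a conditionally independent copy of $\omega$ given $W_i(\omega)$. Apply Jensen's inequality, then Lemma 5 to $F_\omega-F_{\omega'}$, and then (9). This gives

$$\sum_j\mathbb E|V_j-V_j^i|^2\le\mathbb E|V(\omega,R)-V(\omega',R)|^2=k\,\mathbb E\,\mathrm{Var}(F_\omega-F_{\omega'})\le9.\tag{12}$$

*Short lists.* All the vectors $V_j$ and $V_j^i$ belong to the compact convex set

$$\mathcal K=\Bigl\{\sum_{b\in B}\nu_bu_b:\ \nu_b\in\mathbb C,\ \sum_b|\nu_b|\le1\Bigr\}.$$

For $v\in\mathcal K$, let $\Lambda(v)=\{b\in B:|\langle v,u_b\rangle|\ge\gamma/4\}$. Fix a representation of $v$ as above. By (5), $|\langle v,u_b\rangle|\le|\nu_b|+\gamma/8$. Every member $b$ of $\Lambda(v)$ therefore has $|\nu_b|\ge\gamma/8$, and so

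$$|\Lambda(v)|\le8/\gamma.\tag{13}$$

*A pair of positions whose lists contain their labels.* Call position $j$ *good* if $|\langle V_j,u_{b_j}\rangle|\ge\gamma/2$. By the definition of $V_j$,

$$|V_j|^2=\mathbb E\bigl[\mathrm{Re}(\overline{w_j}\langle V_j,u_{b_j}\rangle)\mid\omega,R\bigr]\le\mathbb E\bigl[\,|\langle V_j,u_{b_j}\rangle|\mid\omega,R\bigr].$$

Since $|\langle V_j,u_{b_j}\rangle|\le1$, it follows that $\mathbb E|V_j|^2\le\gamma/2+\Pr[j\text{ is good}]$. By (11), the number $g$ of good positions has $\mathbb Eg\ge\gamma k/2\ge2$. By convexity,

$$\mathbb E\binom g2\ge\frac{\gamma^2k^2}{16}.$$

Call an ordered pair $(i,j)$ *spoiled* if $|V_j-V_j^i|>\gamma/4$. By (12) and Markov's inequality, the expected number of spoiled pairs is at most $144k/\gamma^2$. Our choice of $k$ makes this at most $\gamma^2k^2/32$.

Hence the expected number of unordered pairs of good positions that are spoiled in neither order is at least $\gamma^2k^2/32$. There are fewer than $k^2/2$ unordered pairs. So for some fixed $i<j$,

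$$\Pr\bigl[\,b_i\in\Lambda(V_i^j)\ \text{ and }\ b_j\in\Lambda(V_j^i)\,\bigr]\ge\gamma^2/16.\tag{14}$$

*The labeling.* Draw $R$ and all the edges of $\omega$ other than $e_{ij}$. Once these are fixed, $W_j(\omega)$ is determined by the left end of $e_{ij}$, and hence so is $V_i^j$. Likewise, $V_j^i$ is determined by the right end of $e_{ij}$.

For each left vertex, choose a uniform element of the corresponding list $\Lambda(V_i^j)$, and label the vertex by that element's symbol for position $j$. For each right vertex, independently choose a uniform element of $\Lambda(V_j^i)$, and use its symbol for position $i$. Vertices with an empty list or no incident edge are labeled arbitrarily.

This labeling is independent of $e_{ij}$, which is uniform on $E$. Whenever the event in (14) occurs, (13) shows that the two ends of $e_{ij}$ choose $b_i$ and $b_j$ with conditional probability at least $(\gamma/8)^2$. In that case $e_{ij}$ is satisfied, because $(b_1,\dots,b_k)\in\mathcal B(\omega)$. The expected fraction of satisfied edges is therefore at least $\gamma^4/1024>\delta$, a contradiction. □

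To finish, let $m_\omega$ be the Gaussian mean of $F_\omega$, and let $(\omega,x,h)$ be a uniform point. Lemma 3 and (8) give

$$\|f(\omega,x,h)-m_\omega\|_2\le\sqrt\gamma+2\eta\le2\sqrt\gamma .$$

The same bound holds with $h+1$ in place of $h$. Therefore

$$\mathbb E\bigl(f(\omega,x,h+1)-f(\omega,x,h)\bigr)^2\le16\gamma.$$

A test with slack at most $\sigma/2=1/(2M^3)$ has $f(\omega,x,h+1)-f(\omega,x,h)\ge\sigma/2$. By Markov's inequality, the fraction of such tests is at most $64\gamma/\sigma^2=1/2$. This proves the second part of Proposition 1 and completes the proof of Theorem 1. □

## 5 Conclusions

We have strengthened the NP-hardness of MINTB with one OD-pair to a gap between $m/t$ and $(1-2^{-t})m$ booths. The gap is NP-hard for every fixed $t$. It extends to $t=(\log m)^c$ unless NP has quasi-polynomial time algorithms. It persists when travel times are affine, routes have at most five arcs and every arc is used. In the worst case, therefore, an efficient method cannot guarantee a noticeable saving over MSCP, even when almost all of the MSCP booths are unnecessary.

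The exponent $c$ is small, and we have not tried to optimize it. Our proof also does not give the growing gap under the assumption P ≠ NP alone. Finally, the networks constructed here are nonplanar and have large degrees, so the result is consistent with the good performance of heuristics on road networks reported in [3]. The approximability of MINTB with one OD-pair on such networks is a natural topic for further work.

## Appendix

The following two facts are standard. Short proofs are included for completeness.

**Lemma 4** *A sum of $L$ independent uniform signs, divided by $\sqrt L$, can be coupled with a standard normal variable so that their mean square difference is at most $L^{-1/2}$.*

*Proof* We use the Skorokhod embedding. Let $Y$ be a standard Brownian motion. Starting at time zero, wait until $Y$ has moved by $\pm L^{-1/2}$, and do this $L$ times in succession. Let $T$ be the total time. Then $Y_T$ has the law of the normalized sum.

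The $L$ waiting times are independent, with mean $1/L$ and variance $2/(3L^2)$. By the Itô isometry,

$$\mathbb E(Y_T-Y_1)^2=\mathbb E|T-1|\le\sqrt{\mathrm{Var}\,T}\le L^{-1/2}.$$

□

Applying this coupling independently in each coordinate gives (6).

**Lemma 5** *Let $F$ be a Lipschitz function on a Euclidean space, and let $G,G'$ be independent standard Gaussian vectors. Then*

$$\mathrm{Var}\,F(G)=\int_0^1\mathbb E_G\Bigl|\,\mathbb E_{G'}(\nabla F)\bigl(\sqrt\theta\,G+\sqrt{1-\theta}\,G'\bigr)\Bigr|^2\,d\theta .$$

*Proof* Both $F$ and $\nabla F$ are square integrable under Gaussian measure. Let $F=\sum_{l\ge0}F_l$ be the decomposition by Hermite degree. The gradient of $F_l$ has Hermite degree $l-1$ and mean square $l\|F_l\|_2^2$. The inner expectation multiplies the component of degree $l-1$ by $\theta^{(l-1)/2}$. By orthogonality, the integrand equals $\sum_{l\ge1}l\,\theta^{l-1}\|F_l\|_2^2$. Its integral is $\sum_{l\ge1}\|F_l\|_2^2=\mathrm{Var}\,F(G)$. □
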